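\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ve}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\tg}{\widetilde\gamma}
\newcommand{\hD}{\widehat D}

\title{Maximum Spectral Measures of Risk for Arbitrary Losses:\\ Strong Duality and Exact Conditions for Dual Attainment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
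\maketitle

\begin{abstract}
We study the largest spectral risk of a loss $L(X,Y)$ over all joint laws of two factors with given marginals. Ghossoub, Hall and Saunders proved a Kantorovich-type duality for this problem when the spectrum is bounded and the loss is upper semicontinuous with integrable upper and lower envelopes. They left open the existence and uniqueness of dual solutions. We remove all of these assumptions: the duality holds for every spectrum and every real-valued Borel loss. We then determine exactly which spectra guarantee dual attainment, in several natural classes of losses, and which guarantee a unique multiplier. A max--min form of the duality is proved for all mixtures of quantiles, coherent or not. Finally, we show that the Expected Shortfalls are the only law-invariant coherent risk measures for which the Kantorovich formula remains true when every expectation in it is replaced by the risk measure.
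\end{abstract}

%=================================================
\section{Introduction}

A risk measure assigns a capital requirement to a random loss. Following \citet{ADEH}, it is called coherent if it is monotone, positively homogeneous, cash invariant and subadditive. The spectral risk measures of \citet{Acerbi} form the best known coherent family. They average the quantiles of a loss $Z$ against a nondecreasing probability density $\sigma$, the spectrum:
\[
R(Z)=\int_0^1 \mathrm{VaR}_u(Z)\,\sigma(u)\,du .
\]
Expected Shortfall (ES) at level $\alpha$ has spectrum $(1-\alpha)^{-1}\mathbf 1_{[\alpha,1)}$. Other standard examples, such as the proportional hazard and Wang premiums, have unbounded spectra.

When the loss is a function $L(X,Y)$ of two factors that are modelled separately, a conservative capital requirement is the supremum $V(L)$ of its risk over all couplings of the factors. \citet{GHS} call this the Maximum Spectral Measure (MSP). Their main theorem states that $V(L)$ equals the value $D(L)$ of a dual problem, whose variables are two Kantorovich potentials and a multiplier $\beta(u)$ for each confidence level $u$. It assumes the following.
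\begin{itemize}
\item[\textbf{A.1}] The loss is upper semicontinuous.
\item[\textbf{A.2}] The loss lies below a sum $A(x)+B(y)$ of integrable, lower semicontinuous functions.
\item[\textbf{A.3}] The loss lies above a sum $a(x)+b(y)$ of integrable, upper semicontinuous functions.
\item[\textbf{A.4}] The spectrum, taken to be right-continuous, is bounded.
\end{itemize}
They obtain a dual solution for ES. For general spectra, their Remark~3 leaves attainment and uniqueness open.

\subsection*{This Paper's Contribution}

Theorem~\ref{thm:duality} shows that $V(L)=D(L)$ for every spectrum and every real-valued Borel loss. The hardest assumption to remove is A.3. Without it, a sequence of couplings can place vanishing mass on losses so negative that their contribution to the risk does not vanish. Lemma~\ref{lem:glue} replaces such a sequence by a single coupling whose whole lower tail is controlled. The lemma does not involve the risk measure, so it can be used beyond the spectral class.

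Our second group of results concerns dual solutions. We work with the original dual and with a centred version, in which an additive constant is absorbed into the potentials. For problems with finite value, Theorems~\ref{thm:attain} and~\ref{thm:original} give the following classification. Its last line concerns bounded spectra.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Dual & Class of losses & Attained on the whole class if and only if\\
\hline
centred & integrable lower envelope & (no condition on $\sigma$)\\
centred & finite risk under independence & $u\sigma(u)=O\big(\int_0^u\sigma\big)$ as $u\downarrow0$\\
centred & all Borel losses & $\sigma$ vanishes near $0$\\
original & A.1--A.3 & $\sigma(u)=O(u)$ and $\sigma(1-)-\sigma(u)=O(1-u)$\\
\hline
\end{tabular}
\end{center}
Theorem~\ref{thm:unique} shows that the optimal multiplier is always unique precisely when $\sigma$ is continuous.

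Third, Theorem~\ref{thm:maxmin} gives a max--min duality for arbitrary mixtures of quantiles, including VaR and Range VaR, again without semicontinuity or envelopes. Finally, Theorem~\ref{thm:ES} gives a dual formula for ES with no multiplier, and shows that this formula characterizes ES.

\subsection*{Related Literature}

The closest later work is by \citet{EMNP}. For bounded spectra, they rewrite the MSP as a linear transport problem with one additional marginal. \citet{CMN} extend the reformulation to spectra in $\cL^q$, under moment and H\"older conditions. Combined with the theorems of \citet{Kellerer}, it yields duality and attainment for a dual with three potentials when the spectrum is bounded and the loss has both envelopes. We therefore regard the removal of A.1 alone, and Theorem~\ref{thm:attain}(a) for bounded spectra, as essentially known. Kellerer's theorems do not apply once both A.1 and A.3 are dropped.

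For $\sigma\equiv1$ the problem is one of optimal transport. In that case, when the value is finite, Theorem~\ref{thm:duality} is due to \citet{BS}, whose proof uses cyclical monotonicity. They also show that integrable potentials may fail to exist. Integrability conditions of the kind used in Theorem~\ref{thm:attain}(b) go back, for $\sigma\equiv1$, to \citet{AP}. \citet{BLS} explain duality gaps as the cost of completing a plan that transports almost all of the mass, and Lemma~\ref{lem:glue} adopts this point of view.

The representation of a spectral risk measure as an infimum of expectations comes from \citet{RU} and \citet{Pichler}; see \citet{BBP} for related transport representations. We write it using the quantile loss of \citet{KB}. Transport with distorted expectations is studied by \citet{LWWZ}. They consider a dual in which the distortion is applied to each potential, prove strong duality for affine costs, and note that it cannot be expected in general. Theorem~\ref{thm:ES} identifies the coherent risk measures for which it holds for all costs. A different characterization of ES is given by \citet{WZ}.

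Section~\ref{sec:form} formulates the problems, and Section~\ref{sec:duality} proves strong duality. Section~\ref{sec:attain} treats attainment and uniqueness. Section~\ref{sec:general} deals with general mixtures of quantiles, and Section~\ref{sec:ES} with ES. Section~\ref{sec:concl} concludes.

%=================================================
\section{Risk Measures and Problem Formulation}\label{sec:form}

\subsection{Notation}

Let $\mu,\nu$ be Borel probability measures on Polish spaces $\cX,\cY$. Write $\cW=\cX\times\cY$, and let $\Pi$ be the set of couplings of $\mu$ and $\nu$. A \emph{loss} is any Borel function $L:\cW\to\bbR$. \emph{Potentials} are integrable Borel functions $\varphi:\cX\to(-\infty,\infty]$ and $\psi:\cY\to(-\infty,\infty]$. We put
\[
(\varphi\oplus\psi)(x,y):=\varphi(x)+\psi(y),\qquad J(\varphi,\psi):=\int\varphi\,d\mu+\int\psi\,d\nu .
\]
Constraints $\varphi\oplus\psi\ge c$ are imposed at every point. Since potentials may be infinite on null sets, this amounts to imposing them for $x$ outside a $\mu$-null set and $y$ outside a $\nu$-null set. We say that $c$ has a \emph{lower envelope} if $c\ge-(a\oplus b)$ for some potentials $a,b$. As usual, $\inf\emptyset=\infty$.

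We use one result from transport theory.

\begin{proposition}[\citealp{Kellerer}]\label{prop:K}
If $c:\cW\to(-\infty,\infty]$ is Borel and has a lower envelope, then
\[
\sup_{\pi\in\Pi}\E_\pi[c]=\inf\{J(\varphi,\psi):\varphi\oplus\psi\ge c\},
\]
and the infimum is attained when it is finite.
\end{proposition}

\noindent This is often stated for $c\ge0$. The version above follows by adding $a\oplus b$ to $c$.

\subsection{Mixtures of Quantiles and Spectral Risk Measures}

Let $m$ be a probability measure on $(0,1)$, and put $S(p):=m(\{u:u\le p\})$ for $p\ge0$. Let $Z$ be a real random variable with distribution function $F$ and quantile function $F^\leftarrow(u):=\inf\{t:F(t)\ge u\}$. Define
\[
R(Z):=\int F^\leftarrow\,dm=\int_0^\infty\big(1-S(F(t))\big)\,dt-\int_{-\infty}^0S(F(t))\,dt .
\]
The first integral on the right is $R(Z_+)$. \emph{If it is infinite, we set $R(Z)=+\infty$, whatever the value of the second.} For $T\in\bbR$,
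\begin{equation}\label{eq:split}
R(Z\wedge T)=T-\int_{-\infty}^TS(F(t))\,dt,\qquad R((Z-T)_+)=\int_T^\infty\big(1-S(F(t))\big)\,dt,
\end{equation}
and these two terms add up to $R(Z)$ when $R(Z)<\infty$. A subscript, as in $R_\pi$, indicates the underlying probability measure.

Except in Proposition~\ref{prop:limit} and Section~\ref{sec:general}, $R$ is \emph{spectral}: $dm=\sigma\,du$, where $\sigma:[0,1)\to[0,\infty)$ is nondecreasing, right-continuous, and possibly unbounded. Then $h(p):=1-S(1-p)$ is concave on $[0,1]$, with $h(0)=0$ and $h(p)\ge p$. In particular, $h$ is subadditive and $\E[Z_+]\le R(Z_+)$.

Let $\gamma$ be the measure on $[0,1)$ with $\gamma([0,u])=\sigma(u)$, and let $\tg$ be its restriction to $(0,1)$. By Tonelli's theorem, $d\Gamma:=(1-u)\,d\gamma$ is a probability measure.

\subsection{The MSP and its Dual Problems}

\begin{definition}
The MSP of a loss $L$ is $V(L):=\sup_{\pi\in\Pi}R_\pi(L)$. Its dual value is
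\[
D(L):=\inf\Big\{\int\beta\,d\Gamma+J(\varphi,\psi):\ \beta\in\cL^1(\Gamma),\ \varphi\oplus\psi\ge C^\beta\Big\},
\qquad C^\beta:=\int(L-\beta(u))_+\,d\gamma(u).
\]
\end{definition}

\citet{GHS} take $\sigma$ bounded and restrict $\beta$ to $\cL^1(\gamma)\subseteq\cL^1(\Gamma)$. We call that problem the \emph{original dual}. We will see that it has the same value.

For attainment it is better to combine $C^\beta$ and $\int\beta\,d\Gamma$ under one integral. Let
\[
\ell_u(z):=uz_++(1-u)z_-=z_+-(1-u)z\ \ge0 .
\]
For every Borel $\beta:(0,1)\to\bbR$, define
\[
f_\beta(t):=t+\int\ell_u(t-\beta(u))\,d\tg(u)\in[t,\infty].
\]

\begin{definition}
The centred dual is $\hD(L):=\inf\{J(\varphi,\psi):\ \beta\text{ Borel},\ \varphi\oplus\psi\ge f_\beta(L)\}$.
\end{definition}

\noindent For $\sigma\equiv1$ this is the usual Kantorovich dual. To compare the two duals, integrate the identity $(t-b)_++(1-u)b=(1-u)t+\ell_u(t-b)$ against $\gamma$. For $\beta\in\cL^1(\Gamma)$ this gives
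\begin{equation}\label{eq:centre}
C^\beta+\int\beta\,d\Gamma=f_\beta(L)+\sigma(0)\,(\beta(0)-L)_+ .
\end{equation}

%=================================================
\section{Duality for the MSP Problem}\label{sec:duality}

\subsection{Basic Estimates and Weak Duality}

For integrable $Z$, for nondecreasing $F:\bbR\to[0,1]$, and for $u\in(0,1)$, put
\[
d_u(Z):=\min_{b\in\bbR}\E[\ell_u(Z-b)],\qquad
e_u(b,F):=\int_{-\infty}^b(F(t)-u)_+\,dt+\int_b^\infty(u-F(t))_+\,dt .
\]
Note that $e_u(b,F)=0$ exactly when $F\le u$ on $(-\infty,b)$ and $F\ge u$ on $(b,\infty)$. For a distribution function, this means that $F^\leftarrow(u)\le b\le F^\leftarrow(u+)$.

\begin{lemma}\label{lem:basic}
The function $f_\beta$ is convex, lower semicontinuous and nondecreasing. Let $Z$ have distribution function $F$.
\begin{enumerate}
\item[(a)] If $Z$ is integrable, then
\begin{equation}\label{eq:dev}
R(Z)=\E[Z]+\int d_u(Z)\,d\tg(u),\qquad \E[f_\beta(Z)]=R(Z)+\int e_u(\beta(u),F)\,d\tg(u).
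\end{equation}
\item[(b)] If $f_\beta(Z)_+$ is integrable, then $R(Z)\le\E[f_\beta(Z)]$. If moreover $R(Z)>-\infty$, then
\[
\int e_u(\beta(u),F)\,d\tg(u)\le\E[f_\beta(Z)]-R(Z).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Convexity is clear, and Fatou's lemma gives lower semicontinuity. For $s<t$ we have $\ell_u(s-b)\le\ell_u(t-b)+(1-u)(t-s)$. Since $\int(1-u)\,d\tg=1-\sigma(0)\le1$, it follows that $f_\beta(s)\le f_\beta(t)$.

(a) The convex function $b\mapsto\E[\ell_u(Z-b)]$ has right derivative $F(b)-u$. It is therefore minimal at $F^\leftarrow(u)$, and its value at $b$ is $d_u(Z)+e_u(b,F)$. Evaluating at the minimizer gives $d_u(Z)=\int_u^1F^\leftarrow(v)\,dv-(1-u)\E[Z]$. The negative part of $F^\leftarrow\sigma$ is integrable, so Fubini's theorem gives
\[
\int d_u(Z)\,d\tg(u)=\int_0^1F^\leftarrow(v)\big(\sigma(v)-\sigma(0)\big)\,dv-(1-\sigma(0))\E[Z]=R(Z)-\E[Z].
\]
The second identity follows by Tonelli's theorem.

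(b) Here $Z_+$ is integrable, and $f_\beta(-M)<\infty$ for large $M$. Apply (a) to $Z\vee(-M)$ and let $M\to\infty$. The left side of the second identity decreases to $\E[f_\beta(Z)]$. On the right side, use $R(Z\vee(-M))\ge R(Z)$ and Fatou's lemma.
\end{proof}

\begin{proposition}[Weak Duality]\label{prop:weak}
$V(L)\le\hD(L)\le D(L)$.
\end{proposition}

\begin{proof}
If $\varphi\oplus\psi\ge f_\beta(L)$ and $\pi\in\Pi$, then Lemma~\ref{lem:basic}(b) gives
\begin{equation}\label{eq:weak}
R_\pi(L)\le\E_\pi[f_\beta(L)]\le J(\varphi,\psi).
\end{equation}
If $(\beta,\varphi,\psi)$ is feasible for $D(L)$, then $(\beta,\varphi+\int\beta\,d\Gamma,\psi)$ is feasible for $\hD(L)$ by \eqref{eq:centre}.
\end{proof}

\subsection{Losses with a Lower Envelope}

\citet{GHS} apply a minimax theorem using the compactness of $\Pi$, and this requires A.1. We use compactness of the multipliers instead. The extra generality of the next statement is needed in Section~\ref{sec:general}.

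\begin{proposition}\label{prop:minimax}
Let $\tau$ be a measure on $(0,1)$ that is finite on compact sets. Let $L,H$ be losses with $\sup_{\pi\in\Pi}\E_\pi[|L|+|H|]<\infty$, and suppose that
\[
v:=\sup_{\pi\in\Pi}\Big\{\E_\pi[H]+\int d_{u,\pi}(L)\,d\tau(u)\Big\}<\infty .
\]
Then
\[
v=\min\Big\{J(\varphi,\psi):\ \beta\text{ Borel},\ \varphi\oplus\psi\ge H+\int\ell_u(L-\beta(u))\,d\tau(u)\Big\},
\]
and some minimizer has $\beta$ nondecreasing and Lebesgue integrable.
\end{proposition}

\begin{proof}
By Tonelli's theorem, every feasible triple has $J\ge v$. Let $\theta:=\sup_\pi\E_\pi|L|$, and let $\cB$ be the convex set of nondecreasing $\beta:(0,1)\to\bbR$ with $\int_0^1|\beta|\,du\le\theta$. It contains the quantile function of $L$ under each $\pi\in\Pi$. Its elements satisfy $|\beta(u)|\le\theta/\min(u,1-u)$. By Helly's selection theorem and Fatou's lemma, every sequence in $\cB$ has a subsequence that converges at every point to an element of $\cB$.

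Let $\tau_k$ be the restriction of $\tau$ to $[1/k,1-1/k]$. By bounded convergence, the image of $\cB$ in $\cL^1(\tau_k)$ is compact. The function
\[
G_k(\pi,\beta):=\E_\pi[H]+\int\E_\pi[\ell_u(L-\beta(u))]\,d\tau_k(u)
\]
is real-valued, affine in $\pi$, and convex and continuous in $\beta\in\cL^1(\tau_k)$. The minimax theorem of \citet[Theorem 2]{Fan} applies to real convex--concave functions that are lower semicontinuous in a compact convex variable, and needs no topology on the concave variable. Hence there is $\beta_k\in\cB$ with
\[
\sup_\pi G_k(\pi,\beta_k)=\sup_\pi\min_{\beta\in\cB}G_k(\pi,\beta)\le v .
\]
Along a subsequence, $\beta_k\to\beta\in\cB$ pointwise. For $j\le k$ we have $G_j(\pi,\beta_k)\le G_k(\pi,\beta_k)\le v$. Letting $k\to\infty$ and then $j\to\infty$, we obtain $\E_\pi[c]\le v$ for all $\pi$, where $c:=H+\int\ell_u(L-\beta(u))\,d\tau(u)$. Proposition~\ref{prop:K}, applied to $H_-$, shows that $c\ge H$ has a lower envelope. Applied to $c$, it provides the potentials.
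\end{proof}

\begin{corollary}\label{cor:envelope}
If $L$ has a lower envelope and $V(L)<\infty$, then $V(L)=\hD(L)$. The centred dual then has a solution with $\beta$ nondecreasing and Lebesgue integrable.
\end{corollary}

\begin{proof}
The numbers $\E_\pi[L_-]$ are bounded, and $\E_\pi[L]\le R_\pi(L)\le V(L)$. Thus $\sup_\pi\E_\pi|L|<\infty$. Take $H=L$ and $\tau=\tg$, and use \eqref{eq:dev}.
\end{proof}

An upper envelope need not be assumed, because finiteness of the risk produces one.

\begin{lemma}\label{lem:upper}
Suppose that $R_\pi(L)<\infty$ for every $\pi\in\Pi$. Then $V(L_+)<\infty$, and there are potentials $A,B\ge0$ with $L(x,y)\le\max(A(x),B(y))$ and $R_\mu(A)+R_\nu(B)<\infty$. Moreover,
\[
\delta(T):=\sup_{\pi\in\Pi}R_\pi((L-T)_+)\to0\qquad\text{as }T\to\infty .
\]
\end{lemma}

\begin{proof}
Suppose that $R_{\pi_k}(L_+)\ge4^k$ for all $k\ge1$, and let $\pi=\sum_k2^{-k}\pi_k$. Since $h(2^{-k}p)\ge2^{-k}h(p)$, we get $R_\pi(L_+)\ge2^k$ for all $k$, a contradiction. So $V(L_+)<\infty$.

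Corollary~\ref{cor:envelope} now gives $f=f_\beta$ and potentials with $f(L_+)\le\varphi\oplus\psi$. In particular, $0\le f(0)<\infty$. Put
\[
A(x):=\sup\{t\ge0:\ f(t)\le f(0)+2|\varphi(x)|\},
\]
and define $B$ in the same way from $\psi$. These are monotone functions of $|\varphi|$ and $|\psi|$, hence Borel. Since $f(L_+)\le2\max(|\varphi|,|\psi|)$, we have $L_+\le\max(A,B)$. By lower semicontinuity, $A\le f(A)\le f(0)+2|\varphi|$ wherever $\varphi$ is finite. So $A$ is integrable, and $R_\mu(A)<\infty$ by Lemma~\ref{lem:basic}. The same holds for $B$. Finally, subadditivity of $h$ gives
\[
\delta(T)\le\int_T^\infty\big[h(\mu(A>t))+h(\nu(B>t))\big]\,dt\to0 .\qedhere
\]
\end{proof}

\subsection{From a Sequence of Couplings to a Single Coupling}

The next lemma replaces both A.1 and A.3. Its point is that one coupling satisfies infinitely many bounds, with errors $\eta_k$ that may decay as fast as we please.

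\begin{lemma}\label{lem:glue}
Let $N:\cW\to\bbN_0=\{0,1,\dots\}$ be Borel, and let $(\pi_n)$ be a sequence in $\Pi$. For $k\ge1$, let $p_k\ge\limsup_n\pi_n(N\ge k)$ and $\eta_k>0$. Then there is $\pi\in\Pi$ such that
\[
\pi(N\ge k)\le p_k+\eta_k\qquad\text{for all }k\ge1 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: cells.} Define finite Borel functions
\[
K(x):=\min\{k\in\bbN_0:\nu(N(x,\cdot)>k)\le\tfrac14\},\qquad
K'(y):=\min\{k\in\bbN_0:\mu(N(\cdot,y)>k)\le\tfrac14\}.
\]
For $i=(i_0,i_1,i_2)\in\bbN_0^3$, let $W_i:=\{N=i_0,\ K=i_1,\ K'=i_2\}\subseteq\cW$. The marginals of $\pi_n|_{W_i}$ have densities with respect to $\mu$ and $\nu$ that take values in $[0,1]$. Pass to a subsequence along which, for every $i$, this pair of densities converges weakly in $\cL^2(\mu)\times\cL^2(\nu)$ to a pair $(a_i,b_i)$.

Then $\sum_ia_i\le1$ and $\sum_ib_i\le1$ almost everywhere. The function $a_i$ vanishes off $\{K=i_1\}$, and $b_i$ vanishes off $\{K'=i_2\}$. Both have integral $\kappa_i:=\lim_n\pi_n(W_i)$. For each $j$, the finite sum of the $\kappa_i$ over $i_0<k$ and $i_1,i_2\le j$ is at least $1-p_k-\mu(K>j)-\nu(K'>j)$. Letting $j\to\infty$ gives
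\begin{equation}\label{eq:mass}
\sum_{i:\,i_0<k}\kappa_i\ge1-p_k .
\end{equation}

\emph{Step 2: approximating each cell separately.} Put
\[
\ve_i:=2^{-i_0-i_1-i_2-5}\min\{1,\eta_1,\dots,\eta_{\max(i_1,i_2)}\}.
\]
By Mazur's lemma, some convex combination of the measures $\pi_n|_{W_i}$ has marginal densities $\tilde a,\tilde b$ with $\|\tilde a-a_i\|_1+\|\tilde b-b_i\|_1\le\ve_i/2$. Multiply this measure by
\[
\min\{1,a_i(x)/\tilde a(x)\}\cdot\min\{1,b_i(y)/\tilde b(y)\},
\]
and call the result $\rho_i$. The multiplication removes mass at most $\ve_i/2$. Thus $\rho_i$ is concentrated on $W_i$, its marginals are dominated by $a_i\mu$ and $b_i\nu$, and its mass is at least $\kappa_i-\ve_i$.

Two finite measures of equal mass always have a coupling. Choose $r_i\ge0$ so that $\rho_i+r_i$ has marginals $a_i\mu$ and $b_i\nu$. Then $r_i$ has mass at most $\ve_i$ and is concentrated on $\{K=i_1,K'=i_2\}$. Choose also $\rho_\infty\ge0$ with marginals $(1-\sum_ia_i)\mu$ and $(1-\sum_ib_i)\nu$. Put $\rho:=\rho_\infty+\sum_i\rho_i$ and $r:=\sum_ir_i$. Then $\rho+r\in\Pi$. By \eqref{eq:mass} and the choice of $\ve_i$,
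\begin{equation}\label{eq:rho}
\rho(N\ge k)\le p_k,\qquad r(\cW)\le\tfrac14,\qquad r(K\ge k)+r(K'\ge k)\le\eta_k\qquad(k\ge1).
\end{equation}

\emph{Step 3: rerouting the remainder.} We have no control of $N$ under $r$, so we exchange partners between $r$ and $\rho$. For $(x,y)\in\cW$, let
\[
E_{x,y}:=\{(x',y'):\ N(x,y')\le K(x),\ N(x',y)\le K'(y)\}.
\]
The measure $\rho$ has mass at least $3/4$, and its marginals are dominated by $\mu$ and $\nu$. Hence $\rho(E_{x,y})\ge1/4$. Define a measure on $\cW\times\cW$ by
\[
\Lambda(dx,dy,dx',dy'):=r(dx,dy)\,\frac{\mathbf 1_{E_{x,y}}(x',y')}{\rho(E_{x,y})}\,\rho(dx',dy').
\]
Its $(x,y)$-marginal is $r$. Its $(x',y')$-marginal $\rho'$ satisfies $\rho'\le4r(\cW)\rho\le\rho$. Let $\Lambda_1$ and $\Lambda_2$ be its $(x,y')$- and $(x',y)$-marginals. The measures $\Lambda_1+\Lambda_2$ and $r+\rho'$ have the same marginals on $\cX$ and $\cY$. Therefore
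\[
\pi:=\rho-\rho'+\Lambda_1+\Lambda_2\in\Pi .
\]
By the definition of $E_{x,y}$, we have $\Lambda_1(N\ge k)\le r(K\ge k)$ and $\Lambda_2(N\ge k)\le r(K'\ge k)$. The claim now follows from \eqref{eq:rho}.
\end{proof}

\begin{proposition}\label{prop:limit}
Let $m$ be any probability measure on $(0,1)$. Let $F:\bbR\to[0,1]$ be nondecreasing, and suppose that $\pi_n\in\Pi$ satisfy $\limsup_n\pi_n(L\le t)\le F(t)$ for every rational $t$. Then, for every rational $T$,
\[
V(L)\ge T-\int_{-\infty}^TS(F(t))\,dt .
\]
\end{proposition}

\begin{proof}
Fix a rational $\ve>0$, and put $t_k:=T-k\ve$ and $p_k:=F(t_k)$. Since $L$ is real-valued, $N:=\#\{k\ge1:L\le t_k\}$ is finite, and $\{N\ge k\}=\{L\le t_k\}$. By right-continuity, choose $\eta_k>0$ with $S(p_k+\eta_k)\le S(p_k)+2^{-k}$. The coupling $\pi$ of Lemma~\ref{lem:glue} satisfies
\[
\int_{-\infty}^TS(\pi(L\le t))\,dt\le\ve+\ve\sum_{k\ge1}S(p_k+\eta_k)\le2\ve+\ve\sum_{k\ge1}S(F(t_k))\le2\ve+\int_{-\infty}^TS(F(t))\,dt .
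\]
Now use $V(L)\ge R_\pi(L\wedge T)$ and \eqref{eq:split}, and let $\ve\downarrow0$.
\end{proof}

\subsection{Strong Duality}

\begin{theorem}[Strong Duality]\label{thm:duality}
For every spectrum $\sigma$ and every Borel function $L:\cW\to\bbR$,
\[
V(L)=\hD(L)=D(L)\quad\text{in }[-\infty,\infty].
\]
If $\sigma$ is bounded, the value $D(L)$ is unchanged when $\beta$ is required to be bounded, so it is also the value of the original dual. If $L$ is upper semicontinuous, the supremum $V(L)$ is attained.
\end{theorem}

\begin{proof}
If $V(L)=\infty$, all dual values are infinite by weak duality, and some $\pi$ has $R_\pi(L)=\infty$ by Lemma~\ref{lem:upper}. Assume from now on that $V(L)<\infty$. For integers $M\ge1$, let $L_M:=L\vee(-M)$. By Lemma~\ref{lem:upper}, $V(L_M)$ is finite.

\emph{Step 1: truncation.} We show that
\begin{equation}\label{eq:trunc}
V(L_M)\downarrow V(L).
\end{equation}
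Let $v\ge V(L)$ be the limit. Choose $\pi_M$ with $R_{\pi_M}(L_M)\ge V(L_M)-1/M$, and let $F_M(t):=\pi_M(L\le t)$. Along a subsequence, $F_M$ converges pointwise to a nondecreasing function $F$. For rational $T>0$, \eqref{eq:split} gives
\[
R_{\pi_M}(L_M)\le T-\int_{-M}^TS(F_M(t))\,dt+\delta(T).
\]
By Fatou's lemma, the continuity of $S$, and Proposition~\ref{prop:limit},
\[
v\le T-\int_{-\infty}^TS(F(t))\,dt+\delta(T)\le V(L)+\delta(T).
\]
Letting $T\to\infty$ proves \eqref{eq:trunc}.

\emph{Step 2: feasible triples for $D(L)$.} Let $(\beta,\varphi,\psi)$ solve the centred dual for $L_M$, as in Corollary~\ref{cor:envelope}. Replacing $\beta$ by $\beta\vee(-M)$ does not increase $f_\beta$ on $[-M,\infty)$, so we may assume that $\beta\ge-M$. Set $\beta(0):=-M$. Then
\[
\int(\beta+M)\,d\Gamma=f_\beta(-M)+M<\infty,
\]
so $\beta\in\cL^1(\Gamma)$. The function $C^\beta$ is the same for $L$ as for $L_M$. Applying \eqref{eq:centre} to $L_M$ gives $C^\beta+\int\beta\,d\Gamma=f_\beta(L_M)$. Hence $(\beta,\varphi-\int\beta\,d\Gamma,\psi)$ is feasible for $D(L)$, with value $V(L_M)$. By \eqref{eq:trunc}, $D(L)\le V(L)$, and weak duality gives the two equalities.

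If $\sigma$ is bounded, let $A,B$ be as in Lemma~\ref{lem:upper}. Then
\[
C^{\beta\wedge T}\le C^\beta+\|\sigma\|_\infty(L-T)_+\le C^\beta+\|\sigma\|_\infty\big((A-T)_+\oplus(B-T)_+\big).
\]
So $\beta$ can be replaced by the bounded function $\beta\wedge T$, at an extra cost that tends to $0$ as $T\to\infty$.

\emph{Step 3: primal attainment.} Let $L$ be upper semicontinuous. Since $\Pi$ is weakly compact, some maximizing sequence $\pi_n$ converges weakly to some $\pi\in\Pi$. The sets $\{L<t\}$ are open, so $\pi(L\le t)\le\liminf_n\pi_n(L\le t)$ for all but countably many $t$. Fatou's lemma and \eqref{eq:split} give $V(L)\le R_\pi(L\wedge T)+\delta(T)$ for every $T$. Thus $\pi$ is optimal.
\end{proof}

\begin{remark}
The loss cannot be allowed to equal $-\infty$ on arbitrary sets. The standard example from optimal transport (see \citealp{BS}) works for every $\sigma$ that is positive on $(0,1)$. Take uniform marginals on $[0,1]$, and let $L$ equal $0$, $-1$ or $-\infty$ according as $y<x$, $y=x$ or $y>x$. Only the diagonal coupling avoids $-\infty$, so $V(L)=-1$. Testing a dual triple against the couplings $y=x-\ve\pmod1$ and letting $\ve\downarrow0$ gives $D(L)\ge0$.
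\end{remark}

%=================================================
\section{Existence and Uniqueness of Dual Solutions}\label{sec:attain}

In this section the spectrum is fixed. A \emph{problem} is a choice of $\cX,\cY,\mu,\nu$ and $L$ for which $V(L)$ is finite. If $\pi$ is optimal and $(\beta,\varphi,\psi)$ solves the centred dual, then Theorem~\ref{thm:duality} forces equality in \eqref{eq:weak}, so that
\begin{equation}\label{eq:slack}
\E_\pi[f_\beta(L)]=V(L)\qquad\text{and}\qquad\varphi\oplus\psi=f_\beta(L)\quad\pi\text{-a.s.}
\end{equation}

\subsection{Attainment in the Centred Dual}

We say that $\sigma$ is \emph{doubling at $0$} if, for some constant $\theta$,
\[
u\sigma(u)\le\theta S(u)\qquad\text{for all sufficiently small }u>0 .
\]
This holds if $\sigma(0)>0$, if $\sigma$ is a multiple of a power of $u$, or if $\sigma$ vanishes near $0$. It fails for multiples of $e^{-1/u}$.

\begin{lemma}\label{lem:UI}
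Suppose that $\sigma$ is doubling at $0$ and that $R(Z)$ is finite. Let $f_n=f_{\beta_n}$ be such that each $f_n(Z)_+$ is integrable and $v:=\sup_n\E[f_n(Z)]<\infty$. Then the negative parts $f_n(Z)_-$ are uniformly integrable.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(b), each $f_n(Z)$ is integrable. Write $Z=q(U)$, with $q=F^\leftarrow$ and $U$ uniform on $(0,1)$, and put $t_0:=q(1/2)$. Fix $\lambda\ge1$. For $0<p\le1/(4\lambda)$, we make the lower tail heavier by setting
\[
Z_p:=\begin{cases}q\big((U-\frac12)/\lambda\big)&\text{if }\frac12<U<\frac12+\lambda p,\\ q(U)&\text{otherwise.}\end{cases}
\]
Then $Z_p\le Z$. The distribution function $F_p$ of $Z_p$ satisfies $F\le F_p\le F+\lambda\min(F,p)$, and $F_p=F$ on $[q(3/4),\infty)$.

The doubling condition makes $u^{-\theta}S(u)$ nonincreasing near $0$. Hence $S((1+\lambda)F(t))\le(1+\lambda)^\theta S(F(t))$ for all sufficiently negative $t$. The right side is integrable at $-\infty$, because $R(Z)$ is finite. By dominated convergence, $R(Z_p)\to R(Z)$ as $p\downarrow0$.

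Lemma~\ref{lem:basic}(b) and the monotonicity of $f_n$ give
\[
R(Z_p)\le\E[f_n(Z_p)]\le v-\lambda\int_0^p\big[f_n(t_0)-f_n(q(u))\big]\,du .
\]
The integrand is nonnegative, and $f_n(t_0)\ge t_0$. Therefore
\[
\limsup_{p\downarrow0}\ \sup_n\int_0^p\big(t_0-f_n(q(u))\big)_+\,du\le\frac{v-R(Z)}{\lambda}.
\]
As $\lambda$ is arbitrary, the left side is zero. For $u\ge p$ we have $f_n(q(u))\ge q(p)$ for every $n$. These two facts give uniform integrability.
\end{proof}

\begin{theorem}[Dual Attainment]\label{thm:attain}\
\begin{enumerate}
\item[(a)] For every $\sigma$, the centred dual is attained in every problem in which $L$ has a lower envelope.
\item[(b)] It is attained in every problem with $R_{\mu\otimes\nu}(L)>-\infty$ if and only if $\sigma$ is doubling at $0$.
\item[(c)] It is attained in every problem if and only if $\sigma$ vanishes on a neighbourhood of $0$.
\end{enumerate}
The counterexamples in (b) and (c) can be taken with $L\le0$ on countable discrete spaces.
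\end{theorem}

\begin{proof}
Part (a) is Corollary~\ref{cor:envelope}.

\emph{Sufficiency in (b).} Let $(\beta_M,\varphi_M,\psi_M)$ solve the centred dual for $L_M=L\vee(-M)$, with $\beta_M$ nondecreasing and $\int\psi_M\,d\nu=0$. Write $f_M=f_{\beta_M}$. Then $\varphi_M\oplus\psi_M\ge f_M(L)$, and $\int\varphi_M\,d\mu=V(L_M)\downarrow V(L)$ by \eqref{eq:trunc}. By Lemma~\ref{lem:UI}, the functions $f_M(L)_-$ are uniformly integrable under $\mu\otimes\nu$. Integrating the constraint in one variable gives
\[
\varphi_M(x)\ge-\int f_M(L(x,y))_-\,d\nu(y),\qquad
\psi_M(y)\ge-V(L_1)-\int f_M(L(x,y))_-\,d\mu(x).
\]
Conditional expectations preserve uniform integrability. So $(\varphi_M)$ and $(\psi_M)$ have uniformly integrable negative parts, and are bounded in $\cL^1$.

Let $t_0$ be the $\frac12$-quantile of $L$ under $\mu\otimes\nu$. Then $\frac12f_M(t_0)\le V(L_1)+\E_{\mu\otimes\nu}[f_M(L)_-]$, which is bounded in $M$. By Helly's theorem, a subsequence of $(\beta_M)$ converges pointwise to some $\beta$ with values in $[-\infty,\infty]$. Fatou's lemma, applied to $f_M(t_0)$, shows that $\beta$ is finite $\tg$-a.e. Redefine it as $0$ where it is infinite. By Fatou's lemma again, $f_\beta\le\liminf f_M$ everywhere.

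By the theorem of \citet{Komlos}, every $\cL^1$-bounded sequence has a subsequence whose Ces\`aro means converge almost everywhere to an integrable function. Apply this to $(\varphi_M,\psi_M)$, viewed as one function on the disjoint union of $\cX$ and $\cY$. Call the limit $(\varphi,\psi)$, and set it equal to $+\infty$ where there is no finite limit. Then $\varphi\oplus\psi\ge f_\beta(L)$. The Ces\`aro means have uniformly integrable negative parts, so Fatou's lemma gives $J(\varphi,\psi)\le V(L)$.

\emph{Necessity in (b).} If $\sigma$ is not doubling at $0$, then it is positive on $(0,1)$. By right-continuity, there is a strictly decreasing sequence $u_k\to0$ of continuity points of $\sigma$ in $(0,1)$ with $u_k\sigma(u_k)>2^kS(u_k)$. Put
\[
\Delta_k:=\frac1{u_k\sigma(u_k)},\qquad t_0:=0,\qquad t_k:=t_{k-1}-\Delta_k\quad(k\ge1).
\]
Let $\mu$ be the law on $\cX=\{t_0,t_1,\dots\}$ whose distribution function equals $u_k$ on $[t_k,t_{k-1})$. It charges every point. Let $\cY$ be a single point and $L(x,y)=x$. The only coupling is $\mu\otimes\nu$, and $V(L)=-\sum_k\Delta_kS(u_k)\ge-1$.

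Suppose that the centred dual has a solution, and write $f=f_\beta$. Then $f$ is finite on $\cX$, and $\int f\,d\mu=V(L)$. Move a small mass $\ve$, of either sign, from $t_{k-1}$ to $t_k$. Lemma~\ref{lem:basic}(b), applied to the new law, gives
\[
\ve\big(f(t_{k-1})-f(t_k)\big)\le\Delta_k\big(S(u_k+\ve)-S(u_k)\big).
\]
Hence $f(t_{k-1})-f(t_k)=\Delta_k\sigma(u_k)=1/u_k$. It follows that
\[
\int f\,d\mu=f(0)-\sum_{k\ge1}u_k\big(f(t_{k-1})-f(t_k)\big)=-\infty,
\]
a contradiction.

\emph{Sufficiency in (c).} If $\sigma$ vanishes near $0$, then it is doubling at $0$, and $R(Z)>-\infty$ for every real random variable $Z$. So (b) applies.

\emph{Necessity in (c).} Let $\sigma$ be positive on $(0,1)$, so that $S$ is strictly increasing on $[0,1]$. Take $\cX=\cY=\{1,2,\dots\}$ and $\mu(\{i\})=\nu(\{i\})=1/(i(i+1))$. Let
\[
E_k:=\{(i,j):\ \max(i,j)=k,\ j\notin\{i,i+1\}\},
\]
and define
\[
L(i,i):=-1,\qquad L(i,i+1):=0,\qquad L:=-1/S(4^{-k})\ \text{ on }E_k .
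\]
The diagonal coupling shows that $-1\le V(L)\le0$. By Theorem~\ref{thm:duality}, there is an optimal $\pi$. From $-1\le R_\pi(L)\le-S(\pi(E_k))/S(4^{-k})$ we get $\pi(E_k)\le4^{-k}$. Since the marginals agree, $\pi(x\le i<y)=\pi(y\le i<x)\le\sum_{k>i}4^{-k}$. Consequently,
\[
\pi(x=i,\ y\ne i)\le\pi(E_i)+\pi(x\le i<y)\le\sum_{k\ge i}4^{-k}<\frac1{i(i+1)} .
\]
Thus $\pi$ charges every point $(i,i)$. In particular, $V(L)<0$.

Suppose that $(\beta,\varphi,\psi)$ solves the centred dual, and write $f=f_\beta$. The potentials are finite everywhere. By \eqref{eq:slack}, $\varphi(i)+\psi(i)=f(-1)$, while feasibility gives $\varphi(i)+\psi(i+1)\ge f(0)$. Hence
\[
\psi(i+1)-\psi(i)\ge f(0)-f(-1)\ge0\qquad\text{for all }i .
\]
Since $\nu$ has infinite mean and $\psi$ is integrable, $f(0)=f(-1)$. Being convex and nondecreasing, $f$ is then constant on $(-\infty,0]$. So $V(L)=\E_\pi[f(L)]=f(0)\ge0$, a contradiction.
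\end{proof}

\subsection{Attainment in the Original Dual}

\citet[Remark 2]{GHS} point out two obstacles for their dual: $\gamma$ may charge $0$, and a quantile function need not be $\gamma$-integrable. We show that there are no others, and determine the spectra for which they arise.

\begin{theorem}\label{thm:original}
Let $\sigma$ be bounded. The original dual is attained in every problem satisfying A.1--A.3 if and only if, for some constant $\theta$,
\begin{equation}\label{eq:ends}
\sigma(u)\le\theta u\quad\text{and}\quad\sigma(1-)-\sigma(u)\le\theta(1-u)\qquad\text{for all }u\in(0,1).
\end{equation}
Under \eqref{eq:ends}, it is attained in every problem in which $L$ has a lower envelope.
\end{theorem}

\begin{proof}
Assume \eqref{eq:ends}. Then $\sigma(0)=0$, and $\gamma(I)\le\theta|I|$ for every interval $I\subseteq(0,1)$ with an endpoint at $0$ or $1$. Take the solution given by Corollary~\ref{cor:envelope}. The sets $\{\beta>t\}$ and $\{\beta<-t\}$ are such intervals, so $\int|\beta|\,d\gamma\le\theta\int_0^1|\beta|\,du<\infty$. By \eqref{eq:centre}, the triple $(\beta,\varphi-\int\beta\,d\Gamma,\psi)$ solves the original dual.

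For the converse, let $q$ be an integrable quantile function and $\mu$ the corresponding law on $\cX=\bbR$. Let $\cY$ be a point and $L(x,y)=x$. Then A.1--A.3 hold. By \eqref{eq:centre}, \eqref{eq:dev} and Theorem~\ref{thm:duality}, a solution of the original dual must satisfy
\begin{equation}\label{eq:nec}
\sigma(0)\int(\beta(0)-x)_+\,d\mu(x)=0\qquad\text{and}\qquad q(u)\le\beta(u)\le q(u+)\quad\tg\text{-a.e.}
\end{equation}
If the first bound in \eqref{eq:ends} fails for every $\theta$, choose $u_k\in(0,\frac12)$ with $\sigma(u_k)\ge4^ku_k$. Let
\[
q:=-\sum_{k\ge1}2^{-k}u_k^{-1}\mathbf 1_{(0,2u_k]} .
\]
This function is integrable. It is unbounded below, since $u_k\le4^{-k}\|\sigma\|_\infty$. So \eqref{eq:nec} forces $\sigma(0)=0$, and then $\int|\beta|\,d\gamma\ge\sum_k2^{-k}u_k^{-1}\sigma(u_k)=\infty$.

If the second bound fails for every $\theta$, choose $v_k\in(0,\frac12)$ with $\gamma((1-v_k,1))\ge4^kv_k$. Let $q:=\sum_k2^{-k}v_k^{-1}\mathbf 1_{(1-2v_k,1)}$. Then $\int|\beta|\,d\gamma\ge\int q\,d\tg=\infty$. In both cases there is no solution with $\beta\in\cL^1(\gamma)$.
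\end{proof}

\subsection{Uniqueness}

\begin{theorem}\label{thm:unique}
In any problem, the multipliers of two solutions of the centred dual agree $\tg$-a.e.\ outside the set of jumps of $\sigma$. They agree $\tg$-a.e.\ in every problem if and only if $\sigma$ is continuous on $(0,1)$.
\end{theorem}

\begin{proof}
Let $(\pi_n)$ be a maximizing sequence whose distribution functions $F_n(t)=\pi_n(L\le t)$ converge pointwise to a nondecreasing $F$. For any optimal multiplier $\beta$, Lemma~\ref{lem:basic}(b) gives
\[
\int e_u(\beta(u),F_n)\,d\tg(u)\le V(L)-R_{\pi_n}(L)\to0 .
\]
By Fatou's lemma, $e_u(\beta(u),F)=0$ for $\tg$-a.e.\ $u$. If $e_u(b,F)=e_u(b',F)=0$ with $b<b'$, then $F=u$ on $(b,b')$. This can happen for only countably many $u$. A countable set containing no jump of $\sigma$ is $\tg$-null, which proves the first claim.

Conversely, suppose that $\sigma$ jumps at $\alpha\in(0,1)$. Take $\cX=\{0,1\}$, $\mu(\{0\})=\alpha$ and $L(x,y)=x$. Let $\beta$ equal $0$ below $\alpha$ and $1$ above $\alpha$, with any $\beta(\alpha)\in[0,1]$. By \eqref{eq:dev}, each triple $(\beta,f_\beta,0)$ is optimal.
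\end{proof}

For a continuous spectrum, the dual solutions are therefore the Kantorovich potentials of the single function $f_\beta(L)$. The usual gradient argument for their uniqueness (see \citealp[Chapter 7]{Santambrogio}) then applies, even though $f_\beta$ need not be differentiable.

\begin{corollary}
Let $\sigma$ be bounded and continuous. Let $\cX\subseteq\bbR^d$ be open and connected, with $\mu$ equivalent to Lebesgue measure on $\cX$. Suppose that $V(L)$ is finite, that $L$ is upper semicontinuous, and that $L(\cdot,y)$ is differentiable and locally Lipschitz uniformly in $y$. Then the centred dual has at most one solution, up to null sets and the change $(\varphi+c,\psi-c)$.
\end{corollary}

\begin{proof}
Two solutions $(\beta_j,\varphi_j,\psi_j)$ share the same $f=f_{\beta_j}$, which is Lipschitz because $\gamma$ is finite. Let $\hat\varphi_j(x):=\sup_y[f(L(x,y))-\psi_j(y)]\le\varphi_j(x)$. This is the supremum of a locally equi-Lipschitz family and is finite on a dense set, so it is locally Lipschitz. Let $\pi$ be optimal. By \eqref{eq:slack} and Rademacher's theorem, for $\pi$-a.e.\ $(x,y)$ we have $\hat\varphi_j(x)=\varphi_j(x)$, the supremum is attained at $y$, and $\hat\varphi_j$ is differentiable at $x$. For a subgradient $s$ of $f$ at $L(x,y)$,
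\[
\hat\varphi_j(x')-\hat\varphi_j(x)\ge s\big(L(x',y)-L(x,y)\big)\qquad\text{for all }x'.
\]
Thus $\nabla\hat\varphi_1(x)=s\nabla_xL(x,y)=\nabla\hat\varphi_2(x)$. By connectedness, $\hat\varphi_1-\hat\varphi_2$ is a constant $c$. Then \eqref{eq:slack} gives $\psi_1-\psi_2=-c$, $\nu$-a.e.
\end{proof}

%=================================================
\section{Duality for General Mixtures of Quantiles}\label{sec:general}

In this section $m$ is any probability measure on $(0,1)$. This covers VaR, where $m$ is a point mass, and Range VaR, where $m$ is uniform on an interval. The map $\pi\mapsto R_\pi(L)$ need no longer be concave, and the duality takes a max--min form. Its outer variable is a function of one real variable, whatever the dimension of the factors.

\begin{theorem}\label{thm:maxmin}
Let $L$ be any loss with $V(L)<\infty$. Then
\[
V(L)=\sup_q\ \inf_{f,\varphi,\psi}\Big\{\int q\,dm-\int_0^1f(q(u))\,du+J(\varphi,\psi)\Big\}.
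\]
The supremum is over quantile functions $q\in\cL^1(m)$. The infimum is over bounded nondecreasing $f:\bbR\to\bbR$ and potentials with $\varphi\oplus\psi\ge f(L)$.
\end{theorem}

\begin{proof}
The feasible triples $(f,\varphi,\psi)$ form a cone. By Proposition~\ref{prop:K}, the infimum therefore equals $\int q\,dm$ if
\begin{equation}\label{eq:strassen}
\int_0^1f(q(u))\,du\le\sup_{\pi\in\Pi}\E_\pi[f(L)]\qquad\text{for all bounded nondecreasing }f,
\end{equation}
and equals $-\infty$ otherwise. If $R_\pi(L)>-\infty$, the quantile function of $L$ under $\pi$ lies in $\cL^1(m)$ and satisfies \eqref{eq:strassen}. So $V(L)$ is at most the right side.

Conversely, let $q\in\cL^1(m)$ satisfy \eqref{eq:strassen}, and let $F$ be the corresponding distribution function. We use a separation argument in the manner of \citet{Strassen}. Enumerate the rationals as $s_1,s_2,\dots$. We claim that for each $n$ there is $\pi_n\in\Pi$ with $\pi_n(L\le s_j)<F(s_j)+1/n$ for all $j\le n$. Otherwise, the convex set of vectors $(\pi(L\le s_j))_{j\le n}$ is disjoint from the open orthant defined by these inequalities. Separation then gives weights $\lambda_j\ge0$, summing to one, with
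\[
\sum_{j\le n}\lambda_j\,\pi(L\le s_j)\ge\sum_{j\le n}\lambda_jF(s_j)+\frac1n\qquad\text{for all }\pi\in\Pi .
\]
The function $f=\sum_j\lambda_j\mathbf 1_{(s_j,\infty)}$ would then violate \eqref{eq:strassen}. This proves the claim. Proposition~\ref{prop:limit} and \eqref{eq:split} now give $V(L)\ge\int(q\wedge T)\,dm$ for every rational $T$. Let $T\to\infty$.
\end{proof}

When the loss has envelopes, the outer supremum is needed only at the levels where the weight decreases.

\begin{proposition}\label{prop:signed}
Let $dm=\sigma\,du$, where $\sigma$ is right-continuous and of bounded variation. Let $\tg=\gamma_+-\gamma_-$ be the Jordan decomposition of $d\sigma$ on $(0,1)$. If $|L|\le A\oplus B$ for some potentials $A,B$, then
\[
V(L)=\sup_{\beta'}\ \min_{\beta,\varphi,\psi}\Big\{J(\varphi,\psi):\ \varphi\oplus\psi\ge L+\int\ell_u(L-\beta(u))\,d\gamma_+(u)-\int\ell_u(L-\beta'(u))\,d\gamma_-(u)\Big\},
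\]
where $\beta$ is Borel and $\beta'$ is bounded and Borel.
\end{proposition}

\begin{proof}
The proof of the first identity in \eqref{eq:dev} remains valid for the finite signed measure $\tg$. For fixed $\pi$,
\[
\int d_{u,\pi}(L)\,d\gamma_-(u)=\inf_{\beta'}\int\E_\pi[\ell_u(L-\beta'(u))]\,d\gamma_-(u).
\]
Indeed, let $\beta'$ be the quantile function of $L$ truncated at $\pm M$. By convexity, the integrand is at most $\E_\pi[\ell_u(L)]\le\E_\pi|L|$, so dominated convergence applies as $M\to\infty$. Substitute this into \eqref{eq:dev} and exchange the suprema over $\pi$ and $\beta'$. For each $\beta'$, apply Proposition~\ref{prop:minimax} with $\tau=\gamma_+$ and $H=L-\int\ell_u(L-\beta'(u))\,d\gamma_-(u)$.
\end{proof}

\noindent For Range VaR, both $\gamma_+$ and $\gamma_-$ are point masses, so $\beta$ and $\beta'$ reduce to two real numbers.

%=================================================
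\section{The Case of Expected Shortfall}\label{sec:ES}

For ES, the multiplier can be eliminated. Consider the following identity for a law-invariant risk measure $\varrho$:
\begin{equation}\label{eq:riskdual}
\sup_{\pi\in\Pi}\varrho_\pi(L)=\inf\{\varrho_\mu(\varphi)+\varrho_\nu(\psi):\ \varphi\oplus\psi\ge L\}.
\end{equation}
It says that the worst-case capital for $L$ is the least total stand-alone capital of two single-factor positions that together cover $L$. This is the form of duality considered by \citet{LWWZ}. We write $\ES_0$ for the mean and $\ES_1$ for the essential supremum.

\begin{theorem}\label{thm:ES}\
\begin{enumerate}
\item[(a)] Let $\alpha\in(0,1)$ and $\varrho=\ES_\alpha$. Then \eqref{eq:riskdual} holds for every Borel $L:\cW\to\bbR$, and the infimum is attained when it is finite.
\item[(b)] Let $\varrho$ be a law-invariant coherent risk measure on the bounded random variables of a standard atomless probability space. Then \eqref{eq:riskdual} holds, with bounded potentials, for all marginals and all bounded losses if and only if $\varrho=\ES_\alpha$ for some $\alpha\in[0,1]$.
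\end{enumerate}
\end{theorem}

\begin{proof}
In both parts, monotonicity and subadditivity give ``$\le$'' in \eqref{eq:riskdual}.

(a) The left side is never $-\infty$, so we may assume that it is finite. By Theorem~\ref{thm:attain}(c), the centred dual has a solution. With $b=\beta(\alpha)$, its constraint reads
\[
\varphi\oplus\psi\ge b+(1-\alpha)^{-1}(L-b)_+ .
\]
In particular, $\inf\varphi+\inf\psi\ge b$. The functions $\varphi_0:=(1-\alpha)(\varphi-\inf\varphi)$ and $\psi_0:=(1-\alpha)(\psi+\inf\varphi-b)$ are nonnegative, and $\varphi_0\oplus\psi_0\ge(L-b)_+$. So $(b+\varphi_0)\oplus\psi_0\ge L$, and
\[
\ES_{\alpha,\mu}(b+\varphi_0)+\ES_{\alpha,\nu}(\psi_0)\le b+(1-\alpha)^{-1}J(\varphi_0,\psi_0)=J(\varphi,\psi)=V(L).
\]

(b) \emph{Sufficiency.} If $\varphi\oplus\psi\ge c$ with $c\ge0$ bounded, we can shift the potentials to be nonnegative and then truncate them at $\sup c$. This preserves the constraint and does not increase $J$. For $\alpha\in(0,1)$, apply this to $\varphi_0,\psi_0$ above. For $\alpha=0$, combine it with Proposition~\ref{prop:K} for $L-\inf L$. For $\alpha=1$, let $v$ be the left side of \eqref{eq:riskdual}. Proposition~\ref{prop:K} for $\mathbf 1_{\{L>v\}}$ gives bounded $\varphi,\psi\ge0$ that vanish almost everywhere and satisfy $L\le v+(\sup L-v)(\varphi\oplus\psi)$.

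\emph{Necessity.} Let $g(p)$ be the value of $\varrho$ at the indicator of an event of probability $p$. Take $\cX=\cY=\{0,1\}$, $\mu(\{1\})=\nu(\{1\})=p\in(0,\frac12]$ and $L(x,y)=\max(x,y)$. The left side of \eqref{eq:riskdual} is $g(2p)$.

For feasible potentials, let $c:=\varphi(0)+\psi(0)\ge0$. If $c\le1$, then $\varphi(1)-\varphi(0)$ and $\psi(1)-\psi(0)$ are at least $1-c$. Hence $\varrho_\mu(\varphi)+\varrho_\nu(\psi)\ge c+2(1-c)g(p)$. If $c>1$, then $\varphi\oplus\psi\ge1$ everywhere, so $\varrho_\mu(\varphi)+\varrho_\nu(\psi)\ge\min\varphi+\min\psi\ge1$. Thus \eqref{eq:riskdual} implies
\begin{equation}\label{eq:double}
g(2p)\ge\min\{1,2g(p)\}\qquad\text{for }0<p\le\tfrac12 .
\end{equation}

If $g=1$ on $(0,1]$, then $\varrho(Z)\ge\varrho(t\mathbf 1_{\{Z>t\}})=t$ whenever $Z\ge0$ and $0\le t<\operatorname{ess\,sup}Z$. So $\varrho=\ES_1$. Otherwise $g(0+)=0$, since by \eqref{eq:double} $g(p)<1$ implies $g(p/2)\le g(p)/2$.

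By \citet{Kusuoka} and \citet{JST}, $\varrho$ is the supremum of the spectral risk measures given by some family $\Sigma$ of spectra. Hence $g(p)=\sup_{\sigma\in\Sigma}\int_{1-p}^1\sigma\,du$. It follows that $g(p)\ge p$, that $g$ is nondecreasing, and that $g(p)/p$ is nonincreasing. In particular, $g$ is continuous on $(0,1]$. Choose $p^*\in(0,\frac12]$ with $g(p^*)=\frac12$, and put $\alpha:=1-2p^*$.

By \eqref{eq:double}, $g(2^{-k}p^*)\le2^{-k-1}$ for all $k$. So every $\sigma\in\Sigma$ is bounded by $(1-\alpha)^{-1}$, and $\varrho\le\ES_\alpha$. Also by \eqref{eq:double}, $g(1-\alpha)=1$, so there are $\sigma_n\in\Sigma$ with $\int_\alpha^1\sigma_n\,du\to1$. The $\cL^1$-distance from $\sigma_n$ to $(1-\alpha)^{-1}\mathbf 1_{[\alpha,1)}$ equals $2(1-\int_\alpha^1\sigma_n\,du)$, which tends to $0$. Hence $\varrho\ge\ES_\alpha$.
\end{proof}

%=================================================
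\section{Conclusions and Open Questions}\label{sec:concl}

Strong duality for the MSP requires only that the loss be real-valued and Borel. The behaviour of the spectrum at the endpoints decides whether dual solutions always exist, and its jumps decide whether the multiplier is always unique. Two questions remain.
\begin{itemize}
\item Theorems~\ref{thm:attain} and~\ref{thm:original} characterize attainment over classes of problems. We do not have a necessary and sufficient condition for an individual problem outside these classes.
\item Proposition~\ref{prop:signed} has a much smaller outer problem than Theorem~\ref{thm:maxmin}, but it assumes envelopes. It would be useful to know for which weights they can be dropped.
\end{itemize}

\end{document}
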